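# A Short Derivation of the Information Content of Infinitely Wide Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much machinery does it take to measure the information stored in an infinitely wide neural network? Bernstein and Yue (2021) found an exact formula for this quantity and a closed-form upper bound, and deduced a generalisation guarantee from a general PAC-Bayesian theorem. This paper gives a short, self-contained proof of all three results. Since a classifier ignores the scale of its outputs, one ratio of Gaussian densities gives a formula for the information content at every scale. One choice of scale is the exact formula. A second gives the exponent mean zero, and the upper bound follows from $e^x\ge1+x$. The same inequality, together with Markov's, replaces the general PAC-Bayesian theorem. Both bounds come out sharper than originally stated.

**Contents.** 1 Introduction · 2 Related Work · 3 Information and the Version Space · 4 Generalisation via Averaging · 5 Information via Rescaling · 6 Comparisons · 7 Conclusion · A Proofs

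## 1 Introduction

An infinitely wide network has infinitely many weights, yet it can learn from a finite sample. How should its complexity be measured? One answer is to draw a network at random and ask how likely it is to fit the $n$ training labels. The negative logarithm of that probability is the *information content* of the solution space. When it is much smaller than $n$, most solutions generalise.

The main theorem of Bernstein and Yue (2021, Theorem 3) expresses this quantity through two kernel complexity measures:

$$\text{information content}\;=\;\mathcal C_0\;\le\;\frac n5+\mathcal C_1 .$$

Here $\mathcal C_0$ can be estimated by sampling, and $\mathcal C_1$ is an explicit function of the kernel matrix and the labels. Their Theorem 4 turns this into a bound on test error.

How little is needed to prove these results? Apart from one use of Markov's inequality, this paper relies on a single elementary fact:

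$$e^x\ge 1+x,\qquad\text{and hence}\qquad \mathbb E\,e^X\ge1\ \text{ whenever }\ \mathbb EX=0. \tag{1}$$

The method is to normalise each problem so that the relevant exponent has mean zero.

Section 2 reviews earlier proofs, and Section 3 fixes definitions. Sections 4 and 5 state the results, the main one being Theorem 2. Section 6 compares the argument with its predecessors. Appendix A contains all the proofs.

## 2 Related Work

*Which parts of the known arguments does the conclusion depend on?*

**Information at infinite width.** Randomly weighted wide networks converge to Gaussian processes (Neal, 1994). Valle-Pérez et al. (2019) used this to approximate the probability of fitting a training set. Bernstein and Yue (2021) obtained their exact formula by transforming an integral over an orthant, and their bound by Jensen's inequality. The half-normal comparison vector used below is theirs. Bernstein, Farhang and Yue (2021, Section 5) later rederived the bound by comparing Kullback–Leibler divergences. That appears to be the shortest previous proof of the inequality.

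**Gaussian orthants.** Bounding Gaussian probabilities from below by Jensen's inequality goes back at least to Steck (1979). Botev (2017, Lemma 4.1) gives a variational bound over all products of truncated normals. Both the original closed-form bound and the logarithmic one below can be extracted from it. In convex geometry, Ivanov (2026, Lemma 2.1) shows, in different notation, that a centred Gaussian with precision matrix $B\preceq\mathbb I$ gives an orthant mass at least $2^{-n}\sqrt{\det B}$. His proof compares two exponents pointwise. The proof here reaches the same lower bound when the exponents agree only on average.

**Realisable PAC-Bayes.** McAllester (1998) bounded test error by the prior mass of the solution space, extending the Occam argument of Blumer et al. (1987). Valle-Pérez et al. and both papers of Bernstein and co-authors take their version of this bound from the general theorem of Langford and Seeger (2001). The sharper version in Theorem 1 is also known: it is a zero-error limit of Catoni (2007, Theorem 1.2.6), as discussed by Foong et al. (2021). Its proof below specialises the standard first-moment argument (see Germain et al., 2009) to a case that needs no change-of-measure inequality.

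**This paper's contributions.** The contribution is a more economical proof. The exact formula and the closed-form bound are read off from one identity at two scales, and the generalisation bound is proved from first principles. None of the results cited above is used in the proofs.

## 3 Information and the Version Space

Let $\Omega$ be a space of functions $f:\mathbb R^{d}\to\mathbb R$, with $(f,x)\mapsto f(x)$ measurable. Fix a probability measure $\mathbb P$ on $\Omega$ before seeing any data. A training set $S$ consists of inputs $x_1,\dots,x_n$ and a label vector $c\in\{\pm1\}^n$.

**Definition 1.** The *version space* and its *information content* are

$$V_S:=\{f\in\Omega:\operatorname{sign}f(x_i)=c_i\text{ for all }i\},\qquad \mathcal I[V_S]:=\ln\frac1{\mathbb P[V_S]}.$$

**Definition 2.** Given a distribution of labelled examples, the *test error* $\varepsilon(f)$ is the probability that $\operatorname{sign}f(x)$ differs from the label of a fresh example $x$. When $\mathbb P[V_S]>0$, write

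$$\varepsilon(V_S):=\mathbb E_{f\sim\mathbb P}[\varepsilon(f)\mid f\in V_S].$$

## 4 Generalisation via Averaging

Why should low information content imply low test error? A fixed classifier with accuracy $a$ fits $n$ independent examples with probability exactly $a^n$. If each classifier that fits is given weight $a^{-n}$, the expected total weight is therefore at most one. So a version space is rarely both large and inaccurate.

**Theorem 1 (Realisable PAC-Bayes).** *Let $S$ consist of $n$ iid examples, and let $0<\delta\le1$. Outside an event of probability at most $\delta$, every $S$ with $\mathbb P[V_S]>0$ satisfies*

$$\varepsilon(V_S)\le\ln\frac1{1-\varepsilon(V_S)}\le\frac{\mathcal I[V_S]+\ln\frac1\delta}{n}.$$

This result is needed only for Theorem 3. The main theorem is independent of it.

## 5 Information via Rescaling

### 5.1 The Gaussian Hypothesis

As in Bernstein and Yue (2021), the prior is assumed to satisfy the neural network–Gaussian process correspondence:

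$$(f(x_1),\dots,f(x_n))\sim\mathcal N(0,\Sigma),\qquad\Sigma_{ij}:=\mathbb E_{f\sim\mathbb P}[f(x_i)f(x_j)]. \tag{2}$$

Also as there, $\Sigma$ must be invertible for the complexity measures to be defined. Set

$$A:=(\det\Sigma)^{1/n}\,\Sigma^{-1},\qquad v:=(c_1|u_1|,\dots,c_n|u_n|)\quad\text{with }u\sim\mathcal N(0,\mathbb I).$$

Then $\det A=1$, and their two complexity measures read

$$\mathcal C_0:=\ln\frac{2^n}{\mathbb E\,e^{-\frac12v^T(A-\mathbb I)v}},\qquad \mathcal C_1:=\Big(\frac12-\frac1\pi\Big)\operatorname{tr}A+\frac1\pi\,c^TAc .$$

### 5.2 One Orthant at Every Scale

Multiplying a network's outputs by a positive constant changes none of its predictions. This leaves a free parameter in the formula for $\mathbb P[V_S]$.

**Lemma 1 (Rescaled orthant probability).** *Assume (2) with $\Sigma$ invertible. For every $t>0$,*

$$\mathbb P[V_S]=(4t)^{-n/2}\;\mathbb E\,e^{X_t},\qquad\text{where}\quad X_t:=\frac12\Big(\|v\|^2-\frac{v^TAv}{t}\Big).$$

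Two values of $t$ matter. At $t=1$ the right-hand side is $e^{-\mathcal C_0}$. At $t=2\mathcal C_1/n$ the exponent has mean zero, so the expectation is at least one and may be dropped.

### 5.3 Information Content and Test Error

These two choices give the main theorem.

**Theorem 2 (Information content).** *Assume (2) with $\Sigma$ invertible. Then*

$$\mathcal I[V_S]=\mathcal C_0\;\le\;\frac n2\ln\frac{8\,\mathcal C_1}{n}\;\le\;\frac n5+\mathcal C_1 .$$

Omitting the logarithmic expression leaves exactly Theorem 3 of Bernstein and Yue (2021). The expectation in $\mathcal C_0$ equals $2^n\mathbb P[V_S]$, which is finite and positive. By the law of large numbers, replacing it with a sample mean gives a consistent estimator of the information content.

Their Theorem 4 follows by substituting Theorem 2 into Theorem 1.

**Theorem 3 (Generalisation).** *Assume (2), let $S$ consist of $n\ge2$ iid examples, and let $0<\delta\le1$. Outside an event of probability at most $\delta$, every $S$ with invertible $\Sigma$ satisfies*

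$$\varepsilon(V_S)\le\ln\frac1{1-\varepsilon(V_S)}\le\frac{\mathcal C_0+\ln\frac{2n}\delta}{n-1}\le\frac{\frac n5+\mathcal C_1+\ln\frac{2n}\delta}{n-1}.$$

*The same holds with $\ln\frac1\delta$ in place of $\ln\frac{2n}\delta$ and $n$ in place of $n-1$.*

## 6 Comparisons

### 6.1 The Proofs

The table lists the steps that each argument takes.

| Conclusion | Bernstein and Yue | Bernstein, Farhang and Yue | This paper |
|---|---|---|---|
| Exact formula | Change variables, unfold the orthant to $\mathbb R^n$, reweight the integrand | Not covered by their lemma | Divide two densities |
| Closed-form bound | Apply Jensen's inequality, then split and recombine a double sum | Compute two KL divergences, relate them through a third, use its non-negativity | Change $t$ and apply (1) |
| Generalisation | Quote Langford and Seeger | Quote Langford and Seeger | Apply Markov's inequality and (1) |

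For Theorem 2, the saving is a few steps in an argument that was already short. All three proofs use a half-normal vector and its first two moments, and (1) is the mean-zero case of Jensen's inequality for the exponential. Some overlap is to be expected, since $v$ appears in the definition of $\mathcal C_0$.

For Theorem 3, the saving is larger. The theorem of Langford and Seeger covers every posterior and every training error. Its usual proof needs a change-of-measure inequality, convexity of the binary relative entropy, and an exponential moment bound for the binomial distribution. None of these is needed here.

### 6.2 The Bounds

Consider two inputs with equal labels, unit variances and correlation $\rho$. The orthant is then a planar wedge, and

$$\mathbb P[V_S]=\frac14+\frac{\arcsin\rho}{2\pi},\qquad\mathcal C_1=\frac{1-2\rho/\pi}{\sqrt{1-\rho^2}}.$$

| $\rho$ | $\mathcal I[V_S]$ | $\frac n2\ln\frac{8\mathcal C_1}n$ | $\frac n5+\mathcal C_1$ |
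|---|---|---|---|
| $-0.99$ | 3.79 | 3.83 | 11.96 |
| $0$ | 1.39 | 1.39 | 1.40 |
| $0.5$ | 1.10 | 1.15 | 1.19 |
| $0.99$ | 0.74 | 2.35 | 3.02 |

The logarithm helps most when the kernel disagrees with the labels. Both bounds become loose as $\rho\to1$.

## 7 Conclusion

The exact formula and the closed-form bound for neural information content come from one identity. Matching the determinants of two Gaussians gives the formula, and matching the means of their exponents gives the bound. A first-moment calculation then carries both over to test error.

## A Proofs

**Proof of Theorem 1.** Write $a(f):=1-\varepsilon(f)$. With the conventions $1/0=\infty$ and $0\cdot\infty=0$, define

$$M(S):=\int_{V_S}a(f)^{-n}\,\mathrm d\mathbb P(f).$$

A fixed $f$ lies in $V_S$ with probability $a(f)^n$, so Tonelli's theorem gives $\mathbb E_SM=\int a^n a^{-n}\,\mathrm d\mathbb P\le1$. By Markov's inequality, $M(S)\le1/\delta$ with probability at least $1-\delta$.

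Fix such an $S$ with $\mathbb P[V_S]>0$. Since $M(S)$ is finite, $a>0$ almost everywhere on $V_S$, so its conditional mean $\bar a:=1-\varepsilon(V_S)$ is positive. The ratio $r:=a/\bar a$ has conditional mean one, and $r\le e^{r-1}$ gives $r^{-n}\ge e^{n(1-r)}$. Hence, by (1),

$$\frac1\delta\;\ge\;M(S)\;\ge\;\frac{\mathbb P[V_S]}{\bar a^{\,n}}\;\mathbb E\big[e^{n(1-r)}\,\big|\,V_S\big]\;\ge\;\frac{\mathbb P[V_S]}{\bar a^{\,n}}.$$

Taking logarithms gives the second inequality of the theorem. The first is $1-\varepsilon\le e^{-\varepsilon}$. ∎

The next two proofs make up the whole argument for the main theorem.

**Proof of Lemma 1.** Let $O:=\{z\in\mathbb R^n:\operatorname{sign}z=c\}$. This set is invariant under positive scaling, and $tA^{-1}$ is a positive multiple of $\Sigma$. So $\mathbb P[V_S]$ is the mass of $O$ under $\mathcal N(0,tA^{-1})$. The vector $v$ lies in $O$ almost surely. Since $\det A=1$, the densities of $\mathcal N(0,tA^{-1})$ and of $v$ on $O$ are respectively

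$$(2\pi t)^{-n/2}\,e^{-z^TAz/(2t)}\qquad\text{and}\qquad 2^n(2\pi)^{-n/2}\,e^{-\|z\|^2/2}.$$

The mass of $O$ is therefore the expectation of their ratio at $z=v$. That ratio is $(4t)^{-n/2}e^{X_t}$. ∎

**Proof of Theorem 2.** Lemma 1 with $t=1$ says that $\mathcal I[V_S]=\mathcal C_0$.

The coordinates of $v$ are independent, with $\mathbb E|u_i|=\sqrt{2/\pi}$ and $\mathbb Eu_i^2=1$. So $v$ has mean $\sqrt{2/\pi}\,c$ and covariance $(1-\frac2\pi)\mathbb I$, which gives

$$\mathbb E\|v\|^2=n,\qquad\mathbb E\,v^TAv=\Big(1-\frac2\pi\Big)\operatorname{tr}A+\frac2\pi\,c^TAc=2\,\mathcal C_1>0.$$

Now take $t=2\mathcal C_1/n$, so that $\mathbb EX_t=0$. Lemma 1 and (1) give $\mathbb P[V_S]\ge(4t)^{-n/2}$, which is the logarithmic bound. Finally, $\ln t\le t-1$ and $\ln2<0.7$ yield

$$\mathcal I[V_S]\le\frac n2\ln(4t)\le n\ln2+\frac n2(t-1)=n\Big(\ln2-\frac12\Big)+\mathcal C_1\le\frac n5+\mathcal C_1.\qquad∎$$

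**Proof of Theorem 3.** When $\Sigma$ is invertible, Theorem 2 shows that $\mathbb P[V_S]>0$. Substituting Theorem 2 into Theorem 1 gives the version with $\ln\frac1\delta$ and $n$. The numerators are non-negative, so replacing these by $\ln\frac{2n}\delta$ and $n-1$ only enlarges the two fractions and preserves their order. ∎
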